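# Boundary observation in planar shape optimization: existence and $C^{1,1}$ regularity of optimal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_{\partial\Omega}j(x,\nabla y_\Omega)\,d\sigma$ over plane domains lying between two smooth, simply connected domains $E\Subset D$. The state $y_\Omega$ solves the Dirichlet problem with a nonnegative source compactly supported in $E$. No uniform regularity is required of the competitors. Suppose that the number of holes is bounded, that $j$ is smooth and grows like $1+|\xi|^p$ with $p>1$, and that $j(x,\xi)/|\xi|$ is uniformly subharmonic in $\xi$. We prove that the infimum is attained by a domain bounded by finitely many $C^{1,1}$ curves. These curves may touch tangentially, and they are $C^\infty$ away from such contacts and from $\partial E\cup\partial D$. For the cost $\int_{\partial\Omega}|\partial y_\Omega/\partial\mathbf n|^p d\sigma$, $p\ge2$, the same holds with no bound on the number of holes. The last section shows by examples that $C^{1,1}$ is optimal, that contacts occur, and that subharmonicity cannot be dropped.

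**MSC 2020:** 49Q10; 49N60; 35R35

## 1. Introduction

Existence and regularity of minimizers are the first two questions about any variational problem. For shape optimization they are treated in the monographs of Pironneau [16], Bucur and Buttazzo [4], and Henrot and Pierre [12]. We study them for the boundary observation problem

$$\min_\Omega\ J(\Omega)=\int_{\partial\Omega}j(x,\nabla y_\Omega(x))\,d\sigma,\tag{1.1}$$
$$-\Delta y_\Omega=f\ \text{ in }\Omega,\tag{1.2}$$
$$y_\Omega=0\ \text{ on }\partial\Omega,\tag{1.3}$$

with $E\subset\Omega\subset D\subset\mathbb R^2$. Murea and Tiba [14] developed a numerical method for it, based on level functions and Hamiltonian systems. Their competitors are $C^2$ domains of arbitrary topology, and their model integrands are $|\partial y/\partial\mathbf n|^2$ and $\frac12(\partial y/\partial\mathbf n-\delta)^2$. Their analysis concerns minimizing sequences and leaves open whether an optimal domain exists. Related costs appear in Haslinger, Kozubek, Kunisch and Peichl [11] and in [15].

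The difficulty is that the usual convergences of domains control neither the length element nor the trace of $\nabla y$. To our knowledge, the existence theorems available for general costs (1.1) assume uniform regularity of the competitors. Dalphin [7] and Privat, Robin and Sigalotti [18], who work in any dimension, impose a uniform ball condition.

Results without such a condition concern other costs. Buttazzo and Maiale [5] treat boundary integrals of the state itself. Alt and Caffarelli [1] and Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov [6] prove regularity for distributed costs. In Teixeira [21] the normal derivative is observed on a fixed boundary.

We prove that, in the plane, bounded curvature is a consequence of optimality. We assume that $f\ge0$ is compactly supported in $E$, so that the state is harmonic near the unknown boundary.

- For a bounded number of holes, and for $j$ satisfying the growth and ellipticity conditions (2.2), (2.3), an optimal domain exists and is bounded by $C^{1,1}$ curves, which may touch tangentially (Theorem 2.1). This includes the tracking integrand when $\delta$ is smooth and has no zeros.
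- For $|\partial y/\partial\mathbf n|^p$, $p\ge2$, no topological restriction is needed. The infimum over all topologies is attained by such a domain, with finitely many holes (Theorem 2.2).

Sources that reach the unknown boundary, such as the constant load in the numerical tests of [14], are not covered. Free topology for general $j$ is not covered either.

The proof compares an optimal domain with three deformations which cannot make its boundary cross itself.

1. Passing to level sets of the state gives $\log\phi'$ a finite Dirichlet integral, where $\phi$ is a conformal parametrization. This is the Weil–Petersson condition, see Takhtajan and Teo [20].
2. Inward variations of Loewner type give a continuous tangent.
3. Curve shortening flow gives square integrable curvature.

Differentiating a cost along an auxiliary flow is the idea of flow interchange, due to Matthes, McCann and Savaré [13]. Compactness comes from Šverák [19]; see also Briani, Buttazzo and Prinari [3] for the perimeter in this class. The number of holes is controlled by a Gauss–Bonnet identity for the adjoint state.

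Section 2 formulates the problem and the results. Existence and continuity of the tangent are proved in Section 3, and the curvature estimates in Section 4. Section 5 removes the topological constraint, and Section 6 contains examples.

## 2. Preliminaries and problem formulation

We identify $\mathbb R^2$ with $\mathbb C$. Let $E\Subset D$ be bounded, simply connected domains of class $C^\infty$, and assume

$$f\in L^\infty,\qquad f\ge0,\qquad f\not\equiv0,\qquad \operatorname{supp}f\Subset E.\tag{2.1}$$

A *hole* is a bounded component of the complement. Let $\mathcal O_k$ be the family of $C^2$ domains $E\subset\Omega\Subset D$ with at most $k$ holes, and put $\iota_k=\inf_{\mathcal O_k}J$. States are extended by zero. We fix a smooth domain $E'$ with $\operatorname{supp}f\subset E'\Subset E$ and put $t_0=\min_{\overline{E'}}y_E>0$.

The integrand is $C^\infty$ on $\mathbb R^2\times(\mathbb R^2\setminus\{0\})$. Our hypotheses are that, for some $p>1$ and $c,C>0$,

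$$j\ge c(1+|\xi|^p)-C|\xi|,\qquad |\xi|^{|\beta|}\,|\partial_x^\alpha\partial_\xi^\beta j|\le C(1+|\xi|^p)\quad(|\alpha|+|\beta|\le3),\tag{2.2}$$

$$|\xi|^3\,\Delta_\xi\big(j(x,\xi)/|\xi|\big)\ge c(1+|\xi|^p).\tag{2.3}$$

They hold for $\epsilon+|\xi|^p$, $\epsilon>0$. Since $\partial y/\partial\mathbf n=-|\nabla y|$, the tracking integrand is $\frac12(|\xi|+\delta(x))^2$, and the left side of (2.3) is then $\frac12(|\xi|^2+\delta^2)$.

Adding $C|\xi|$ to $j$ adds the constant $C\int f$ to $J$ and preserves (2.3). Under (2.2) we therefore assume $j\ge c(1+|\xi|^p)$.

**Conformal coordinates.** Let $\mathcal A_k$ be the family of all domains $E\subset\Omega\subset D$ with at most $k$ holes, none reduced to a point. Such a domain is conformally equivalent to one with analytic boundary. By reflection and Hopf's lemma, for small $t_1<t_0/3$ there is a conformal bijection

$$\phi:\mathbb T\times(0,3t_1)\to\{0<y<3t_1\},\qquad y(\phi(z))=t,\quad z=s+it.$$

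Here $\mathbb T$ is a disjoint union of circles $\mathbb R/L_i\mathbb Z$, one for each component of the complement. We call $\phi$ the *collar*, and we lift functions from each circle to $\mathbb R$ when convenient.

Write $h=\log\phi'=u+i\theta$ and $H=(\phi,h)$. Along the level curves,

$$\nabla y=ie^{-u+i\theta},\qquad d\sigma=e^u ds,\qquad \kappa=e^{-u}\theta_s,\qquad u_t=-\theta_s,$$

where $\kappa$ is the curvature and $ie^{i\theta}$ is the inner normal. Over one period, $\theta$ increases by $2\pi$ on the outer curve and by $-2\pi$ around a hole. Put

$$F(x,h)=e^u j(x,ie^{-u+i\theta}),\qquad m=m(u)=e^u+e^{(1-p)u}\ge1 .$$

Then (2.2), (2.3) become

$$F\ge cm,\qquad |D^nF|\le Cm\quad(n\le3),\qquad \Delta_hF\ge cm.\tag{2.4}$$

The state of $\{y>t\}$ is $y-t$, so

$$I(t):=J(\{y>t\})=\int_{\mathbb T}F(H(s+it))\,ds .$$

We call $\Omega\in\mathcal A_k$ *tame* if $I$ is bounded near $0$. Then $e^h$ and $e^{(1-p)h}$ are in the Hardy class $H^1$ near $\mathbb T$. Hence $\phi$ is continuous up to $\mathbb T$ and absolutely continuous there, $h$ has nontangential limits a.e., and the nontangential maximal function of $m$ is integrable. We define

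$$J(\Omega)=\int_{\mathbb T}F(H(s))\,ds=\lim_{t\to0}I(t).$$

This agrees with (1.1) on $\mathcal O_k$. For Hardy spaces, BMO and weights we refer to Garnett [10], and for univalent maps to Pommerenke [17].

We call $\Omega$ *regular* if $\phi$ is $C^1$ up to $\mathbb T$, with $\phi'\ne0$, and the closed curves $\phi|_{\mathbb T}$ are $C^{1,1}$ in arclength. If $\phi(s)=\phi(s')$ with $s\neq s'$, small half-discs at $s$ and $s'$ have disjoint images. So the two arcs are tangent, with opposite inner normals, and no third arc passes through this point. Both arcs are counted in $J$. Without such points, $\Omega$ is an ordinary $C^{1,1}$ domain.

The *contact set* $\mathcal C\subset\mathbb T$ consists of these parameters $s$ and of those with $\phi(s)\in\partial E\cup\partial D$. It is closed.

We write $\Omega_n\to\Omega$ if $y_{\Omega_n}\to y_\Omega$ in $W^{1,2}(\mathbb R^2)$ and, for some finite set $Z$, every compact subset of $\Omega\setminus Z$ lies in $\Omega_n$ for large $n$.

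**Theorem 2.1.** *Assume (2.1)–(2.3) and let $k\ge0$. Every minimizing sequence in $\mathcal O_k$ has a subsequence converging to a tame $\Omega\in\mathcal A_k$ with $J(\Omega)=\iota_k$. Every tame $\Omega\in\mathcal A_k$ satisfies $J(\Omega)\ge\iota_k$. If equality holds, then $\Omega$ is regular and its boundary curves are $C^\infty$ off the contact set.*

**Theorem 2.2.** *Assume (2.1) and let $j=|\xi|^p$, $p\ge2$. There is $k_0$ such that $\iota_k=\iota_{k_0}$ for all $k\ge k_0$. This infimum over all topologies is attained by a regular domain, whose boundary curves are $C^\infty$ off the contact set. Any regular optimal domain that contains $\overline E$ is simply connected.*

We first show that a small violation of the inclusions can be repaired at proportional cost. Put
$$E_{-d}=\{x\in E:\operatorname{dist}(x,\partial E)>d\},\qquad D_d=\{x:\operatorname{dist}(x,D)<d\}.$$

**Proposition 2.1.** *Suppose only that $j>0$ and $|\nabla_xj|+|\xi||\nabla_\xi j|\le C_0j$. Let $\Gamma\subset\partial E$ be a closed arc of positive length. There are $C_\Gamma,d_\Gamma>0$, depending only on $\Gamma,C_0,D,E,f$, with the following property. Let $0<d<d_\Gamma$, and let $\Omega\subset D_d$ be a $C^2$ domain with at most $k$ holes which contains $E_{-d}$ and the $C_\Gamma d$-neighbourhood of $\Gamma$. Then $\iota_k\le(1+C_\Gamma d)J(\Omega)$.*

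**Proof.** Map $A=D\setminus\overline E$ conformally onto a round annulus. On its two circles choose smooth real data with equal mean values, equal to $-1$ on the outer circle and to $1$ on the inner circle outside the image of $\Gamma$. Their harmonic extension is the real part of a single valued holomorphic function $g$.

Pull the vector field $\zeta g(\zeta)$ back to $\overline A$, approximate it uniformly by a rational function (Mergelyan's theorem), and cut it off. We obtain a smooth compactly supported field $X$ which is holomorphic near $\overline A$ and vanishes near $\operatorname{supp}f$. It points strictly into $D$ on $\partial D$, and strictly out of $E$ on $\overline{\partial E\setminus\Gamma}$.

Let $\Theta=\mathrm{id}+MdX$. Take $M$ large, then $C_\Gamma$ large and $d$ small. Then $\Theta(D_d)\Subset D$, and $\Theta^{-1}(E)$ lies in the union of $E_{-d}$ and the $C_\Gamma d$-neighbourhood of $\Gamma$. Hence $\Theta(\Omega)\in\mathcal O_k$.

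Fix a smooth domain $E_1\Subset E$ containing $\operatorname{supp}f$, such that $X$ is holomorphic near $\overline D\setminus E_1$. The function $v=y_{\Theta(\Omega)}\circ\Theta$ solves $-\operatorname{div}(a\nabla v)=f$ in $\Omega$, where $a=\mathrm{Id}+O(d)$, and $a=\mathrm{Id}$ wherever $\Theta$ is conformal. The energy estimate gives $\|v-y\|_{W^{1,2}}\le Cd$.

Since $v-y$ is harmonic in a fixed neighbourhood of $\partial E_1$, we get $|v-y|\le Cd$ on $\partial E_1$, where $y\ge c$. By the maximum principle, $|v-y|\le Cd\,y$ in $\Omega\setminus E_1$. Thus $\nabla v=(1+O(d))\nabla y$ on $\partial\Omega$, and

$$J(\Theta(\Omega))=\int_{\partial\Omega}j\big(\Theta(x),\nabla v/\overline{\Theta'}\big)|\Theta'|\,d\sigma\le(1+Cd)J(\Omega).\qquad\Box$$

If $\Omega\in\mathcal A_k$ and $\Omega\ne E$, then $\Omega$ contains an arc of $\partial E$, by connectedness. Also $\{y>t\}\supset\{y_E>t\}\supset E_{-Ct}$, by Hopf's lemma. Hence

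$$\iota_k\le(1+Ct)\,I(t)\quad\text{for small }t.\tag{2.5}$$

In particular, $J(\Omega)\ge\iota_k$ for every tame $\Omega\in\mathcal A_k$.

**Proposition 2.2.** *a) Every sequence in $\mathcal A_k$ has a subsequence converging to some $\Omega\in\mathcal A_k$.*

*b) Let $\Omega_n\to\Omega$, where the bounded domains $\Omega_n$ have no more holes than $\Omega$, none reduced to a point. For small $t_1$ and large $n$, the collars $\phi_n$ are defined for $0<t<2t_1$. Their periods converge and, after translations in $s$, $\phi_n\to\phi$ locally uniformly.*

**Proof.** a) Šverák's theorem [19] states the following. If open subsets of a disc converge in the complementary Hausdorff metric, and their complements have a bounded number of components, then their states converge in $W^{1,2}_0$ to the state of the limit.

Take a subsequence converging in this metric, and let $\Omega'$ be the component of the limit containing $E$. It has at most $k$ holes, and the limit state vanishes outside it. Let $Z$ be the set of its one-point holes, and put $\Omega=\Omega'\cup Z$.

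b) Choose $t_1$ so that $\{0<y\le3t_1\}$ avoids $Z$. For any convergent sequence, $y_n\to y$ smoothly on compact subsets of the collar. So the curves forming $\{y=2t_1\}$ are limits of curves $\gamma_{n,i}\subset\{y_n=2t_1\}$. Near them, the maps $\phi_n$ defined by $y_n\circ\phi_n=t$ converge to $\phi$.

The sides of the $\gamma_{n,i}$ not containing $\operatorname{supp}f$ are disjoint. By the maximum principle, each contains a component of $\mathbb C\setminus\Omega_n$. Under the hypothesis of b) it contains exactly one. The remaining region is a ring domain, in which $y_n$ is harmonic with constant boundary values. Hence $\phi_n$ extends to the whole cylinder, and Vitali's theorem applies. $\Box$

## 3. Existence and continuity of the tangent

In this section we assume (2.1)–(2.3). We write $\Pi_z(\zeta)=\pi^{-1}t/|\zeta-z|^2$ for the Poisson kernel and $\Pi[\cdot]$ for the Poisson integral.

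**Proposition 3.1.** *If $\Omega_n\in\mathcal O_k$, $\Omega_n\to\Omega\in\mathcal A_k$ and $J(\Omega_n)\to\ell<\infty$, then $\Omega$ is tame and $J(\Omega)\le\ell$.*

**Proof.** For a regular value $t<t_0$, the set $\{y_n>t\}$ is connected, since each component meets $\operatorname{supp}f$ and so contains $E'$. By the index formula, the number of critical points of $y_n$ in $\{0<y_n<t\}$, with multiplicity, is $\chi(\{y_n>t\})-\chi(\Omega_n)\le k$.

Continue $\phi_n$ from the curves $\gamma_{n,i}$ down the gradient lines of $y_n$. At most $2k$ of these lines meet a critical point, and the others end at distinct points of $\partial\Omega_n$. On a subsequence, the exceptional abscissae converge to a finite set $N\subset\mathbb T$. We add to $N$ one point of each circle. We may also assume that the measures $F(H_n(s))ds$ converge vaguely on $\mathbb T\setminus N$ to a measure $\lambda$ of mass at most $\ell$.

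Let $[a,b]\subset\mathbb T\setminus N$. On a rectangle slightly wider than $[a,b]\times(0,2t_1)$, the maps $\phi_n$ are univalent, are $C^1$ up to $t=0$ with $\phi_n'\neq0$, and converge locally uniformly to $\phi$. Koebe's theorem gives $|h_n'|\le C/t$, hence $m(u_n)\le Ct^{-K}$, on $[a,b]\times(0,t_1]$.

Take a thin circular segment with chord $[a,b]$ and angle less than $\pi/K$. Then $t^{-K}$ is integrable on its upper arc with respect to harmonic measure. Therefore, for each continuous subharmonic function $\Sigma(h)$ with $0\le \Sigma\le Cm$,

$$\Sigma(h(z))\le\liminf_n\int_a^b\Pi_z(\zeta)\,\Sigma(h_n(\zeta))\,d\zeta+e(z),\tag{3.1}$$

where $e(z)\to0$ as $z$ tends to a point of $(a,b)$.

Take $\Sigma=m$. Then $m(u(\cdot+it))$ is bounded in $L^1_{loc}(\mathbb T\setminus N)$. So $u(\cdot+it)$ converges in $L^2_{loc}(\mathbb T\setminus N)$ and a.e. to a function $u^*$ with $m(u^*)\le C\,d\lambda/ds\in L^1(\mathbb T)$.

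The harmonic function $u-\Pi[u^*]$ extends by odd reflection across $\mathbb T\setminus N$. It is $O(|t|^{-1/2})$, because $u^*\in L^2$ and $|u|\le C+C|\log t|$ by Koebe's theorem. By the mean value property it is $O(|z-s_0|^{-1/2})$ near each $s_0\in N$. Being odd, it has a removable singularity there. Thus $u=\Pi[u^*]+O(1)$, and Jensen's inequality shows that $\Omega$ is tame.

Now let $s_0\notin N$ be a point where $h$ has a nontangential limit and $\lambda$ has a finite derivative. Put $x_0=\phi(s_0)$ and $[a,b]=[s_0-r,s_0+r]$. The oscillation of $\phi_n$ on $[a,b]$ is at most $C\lambda([a,b])+o(1)$. Its mean value there converges to that of $\phi$, by Cauchy's theorem and bounded convergence. Hence $\limsup_n\sup_{[a,b]}|\phi_n-x_0|\to0$ as $r\to0$.

By (2.4), $F(x_0,h_n)\le(1+C|\phi_n-x_0|)F(H_n)$. Apply (3.1) to $\Sigma=F(x_0,\cdot)$. Let $z\to s_0$ vertically, using Fatou's theorem, and then let $r\to0$. We get $F(H(s_0))\le\frac{d\lambda}{ds}(s_0)$, and integration gives $J(\Omega)\le\ell$. $\Box$

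With Proposition 2.2 and (2.5), this proves the first two assertions of Theorem 2.1. Since $E$ is regular, we now fix a tame $\Omega\in\mathcal A_k$ with $\Omega\ne E$ and $J(\Omega)=\iota_k$.

**Proposition 3.2.** *We have $\iint_{\mathbb T\times(0,t_1)}m|h'|^2<\infty$ and $I(t)\le\iota_k+Ct$.*

**Proof.** Since $H$ is holomorphic, (2.4) gives

$$c\,m|h'|^2-Cm|\phi'|^2\le\Delta(F\circ H)\le Cm(|h'|^2+|\phi'|^2).\tag{3.2}$$

Moreover $m|\phi'|^2\le2|\phi'|^3+m$. Put $g=|\phi'|^{1/2}$. On $\mathbb T\times(t,t_2)$, with $t<t_2/2$, apply the Gagliardo–Nirenberg inequality on rectangles with sides comparable to $t_2$. Summing, we get

$$\iint g^6\le C\iint g^4\iint|\nabla g|^2+C(t_2)\Big(\iint g^4\Big)^{3/2},$$

where the first constant is independent of $t$ and $t_2$.

Here $|\nabla g|^2\le m|h'|^2$, and $\iint g^4$ is the area of $\{t<y<t_2\}$, which is small with $t_2$. Fix $t_2$ small. Since $I''(t)=\int_{\mathbb T}\Delta(F\circ H)\,ds$, we obtain

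$$I'(t)\le C-c\iint_{\mathbb T\times(t,t_2)}m|h'|^2 .$$

If the integral diverged as $t\to0$, then $I'(t)\to-\infty$. This contradicts $I(t)\ge I(0+)-Ct$, which follows from (2.5). So the integral is finite, and (3.2) shows that $I'$ is bounded. $\Box$

In particular, the trace of $h$ is locally in the Sobolev space $W^{1/2,2}$. By Trudinger's inequality, $e^{a|u|}$ is integrable in the collar for every $a$.

**Proposition 3.3.** *The angle $\theta$ is continuous up to $\mathbb T$.*

**Proof.** We show that $\theta$ has bounded variation.

*Step 1: inward variations.* Let $\eta\in C^\infty(\mathbb T)$, $1\le\eta\le3$. Let $v$ be bounded and holomorphic on $\mathbb T\times(0,\infty)$, with $\operatorname{Im}v=\eta$ on $\mathbb T$. For small $\epsilon>0$ the map $\psi=z+\epsilon v$ is univalent. The curves $\phi(\psi(\mathbb T))$ bound a smooth domain $\Omega_\epsilon$ with $\{y>3\epsilon\}\subset\Omega_\epsilon\subset\{y>\epsilon\}$. Below, the constants $C$ do not depend on $\eta$.

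The state of $\Omega_\epsilon$ satisfies $y-3\epsilon\le y_\epsilon\le y-\epsilon$. So $y_\epsilon\circ\phi\circ\psi-t$ is harmonic for $0<t<t_1$, vanishes on $\mathbb T$, and is bounded by $2\epsilon$. Its normal derivative on $\mathbb T$ is therefore at most $2\epsilon/t_1$ in modulus. By Proposition 2.1 and (2.4),

$$\iota_k\le(1+C\epsilon)\int_{\mathbb T}F(\phi\circ\psi,\ h\circ\psi+\log\psi')\,ds .\tag{3.3}$$

By (3.2), the negative part of $\Delta(F\circ H)$ is in $L^3$, so its Green potential is Lipschitz. Hence $F\circ H\le\Pi[F\circ H]+Ct$. The function $\Pi[F\circ H]\circ\psi$ is bounded and harmonic, so its mean on each circle equals its limit at $t=\infty$. This yields

$$\int_{\mathbb T}F\circ H\circ\psi\,ds\le\iota_k+C\epsilon .$$

Now expand (3.3) in $\log\psi'=\epsilon v'+O(\epsilon^2)$. Since $\psi(s)\to s$ nontangentially, dominated convergence gives

$$\operatorname{Re}\int_{\mathbb T}\overline{B(H)}\,v'\,ds\ge-C,\qquad B=F_u+iF_\theta .$$

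The left side is linear in $\eta$ and vanishes on constants. Applying the inequality to $2\pm\eta$, $|\eta|\le1$, we see that it is represented by a finite measure $\mu$. Taking for $\eta$ the periodization of $\Pi_z$, we obtain

$$\frac1\pi\operatorname{Re}\int_{\mathbb R}\frac{B(H(\zeta))}{(\zeta-z)^2}\,d\zeta=\Pi[\mu](z).\tag{3.4}$$

*Step 2: linearization.* Let $s$ range over one period and let $t<t_1/2$. The part $|\zeta-s|>1$ of (3.4) is bounded. In the remaining part, expand $B$ at $H(z)$ to first order. Cauchy's formula on a rectangle gives

$$\int_{s-1}^{s+1}\frac{H(\zeta)-H(z)}{(\zeta-z)^2}\,d\zeta=2\pi iH'(z)+O(1+|h(z)|).$$

The same integral with conjugated numerator is $O(1+|h(z)|)$. Since $\partial B/\partial h=\frac12\Delta_hF$, the term containing $h'$ contributes $-\Delta_hF\,\theta_s$ to (3.4). Dividing by $\Delta_hF\ge cm\ge c$, we get

$$|\theta_s(z)|\le C\Big(\Pi[|\mu|](z)+1+|h(z)|+|\phi'(z)|+\int_{s-1}^{s+1}\frac{\Psi(|H(\zeta)-H(z)|)}{|\zeta-z|^2}\,d\zeta\Big),\tag{3.5}$$

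where $\Psi(r)=r^2e^{pr}$.

*Step 3: the remainder.* Write $H=g+H_0$, where $g$ is a tail of the positive frequencies in the Fourier series of the periodic part of $H$. Then $H_0$ is holomorphic across $\mathbb T$, and we choose the tail so that $g$ has small Dirichlet integral. We have

$$\Psi(|H(\zeta)-H(z)|)\le C\Psi(|g(\zeta)-g(z)|)+C|\zeta-z|^2 .$$

If a function $G$ on the circle has mean zero and small BMO norm, then $\int\Psi(|G|)\le C\int|G|^2$. To see this, take the Calderón–Zygmund arcs of $|G|^2$ at height $1$. Their total length is at most $\int|G|^2$, and $|G|\le1$ outside them. On each of them the mean of $\Psi(|G|)$ is bounded, by the John–Nirenberg inequality.

The Dirichlet integral is Möbius invariant and dominates the squared BMO norm. Hence

$$\int\Pi_z\,\Psi(|g-g(z)|)\,d\zeta\le C\big(\Pi[|g|^2](z)-|g(z)|^2\big).$$

By Parseval's identity, the integral of the right side over $s\in\mathbb T$ is $O(t)$.

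Thus (3.5) gives $\int_{\mathbb T}|\theta_s(s+it)|\,ds\le C$, and the trace of $\theta$ has locally bounded variation. A function in $W^{1/2,2}$ has no jumps, so the trace is continuous. Then so is its harmonic extension. $\Box$

Consequently the curves $\phi|_{\mathbb T}$, parametrized with constant speed, are $C^1$ immersions. The level curves $\{y=t\}$ converge to them in $C^1$.

## 4. Differentiability and curvature estimates

We first compute the derivative of $J$ at a smooth domain containing $\operatorname{supp}f$. Put $S=F-F_u$. The *adjoint state* $P$ is the harmonic function in the domain with $P\circ\phi=S\circ H$ on $\mathbb T$.

**Proposition 4.1.** *If a smooth domain moves with inner normal velocity $V$, then the derivative of $J$ is $\int_{\mathbb T}e^{-u}V\mathcal G\,ds$, where*

$$\mathcal G=\partial_t(F\circ H)-\partial_s(F_\theta\circ H)-\partial_t(P\circ\phi)=-\Delta_hF\,\theta_s+b-R.\tag{4.1}$$

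*Here $b=\nabla_xF_u\cdot i\phi'-\nabla_xF_\theta\cdot\phi'$, and*

$$R(s)=\int_{\mathbb R}K_-(\zeta-s)U_s(\zeta)\,d\zeta+\int_{\mathbb R}K_+(\zeta-s)U_s(\zeta+it_1)\,d\zeta,\tag{4.2}$$

$$U_s=P\circ\phi-S(H(s))-DS(H(s))(H-H(s)),\qquad K_\pm(r)=\frac{\pi}{2t_1^2(\cosh(\pi r/t_1)\pm1)}.$$

**Proof.** Put $\eta=e^{-u}V$. To first order in $\epsilon$, the new boundary is $t=\epsilon\eta(s)$ and the new state is $t-\epsilon Y$. Here $Y$ is the harmonic extension of $\eta$ to the domain, read in the collar. With $a=1-\epsilon Y_t$, the new cost density is

$$a\,F\big(\phi,\ h-\log a+i\epsilon\eta_s\big),$$

with $\phi,h$ evaluated at $s+i\epsilon\eta$. Its derivative is $\eta\,\partial_t(F\circ H)+F_\theta\eta_s-SY_t$. Green's formula gives $\int SY_t\,ds=\int\eta\,\partial_t(P\circ\phi)\,ds$, which proves the first expression for $\mathcal G$.

By the Cauchy–Riemann equations,
$$\partial_t(F_u\circ H)-\partial_s(F_\theta\circ H)=-\Delta_hF\,\theta_s+b .$$
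So the second expression holds with $R(s)=\partial_t(P\circ\phi-S\circ H)(s)=\partial_tU_s(s)$. The function $U_s$ is harmonic and vanishes to second order at $s$ along $\mathbb R$. Differentiating the Poisson formula for the strip gives (4.2). $\Box$

By (2.4) and Taylor's formula, on one period we have

$$|b|+|R|\le Cm(1+|h|+e^u+Q),\tag{4.3}$$

$$Q(s)=\int_{\mathbb R}K_-(\zeta-s)\,|H(\zeta)-H(s)|^2e^{p|u(\zeta)-u(s)|}\,d\zeta .$$

The constant is uniform along sequences as in Proposition 2.2 b) with bounded cost. Indeed, the harmonic extension $\tilde P$ of $|S|$ satisfies $\int f\tilde P=\int_{\mathbb T}|S|\,ds\le CJ$. So $P\circ\phi$ is bounded on $t=t_1$, by Harnack's inequality.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator.

**Proposition 4.2.** *Let $\Omega$ be tame with $\theta$ continuous up to $\mathbb T$. Let $\Omega_n$ be smooth domains whose oriented boundary curves converge in $C^1$ to those of $\Omega$. Then $\Omega_n\to\Omega$, the collars converge, and the following hold for large $n$.*

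*i) Given $\omega>0$, we have $h_n=g_n+\tilde g_n$ on $\mathbb R$, with $\|g_n\|_{BMO}\le\omega$ and $|\tilde g_n'|\le C_\omega$.*

*ii) Given $a\in\mathbb R$, the integrals over a period satisfy*
$$\int e^{au_n}\le C_a,\qquad \int e^{au_n}(\mathcal Mh_n')^2\le C_a\Big(1+\int e^{au_n}(\partial_s\theta_n)^2\Big).$$

*iii) If $\int_{\partial\Omega_n}\kappa^2d\sigma$ is bounded, then $h'$ is in the Hardy class $H^2$ and $h_n\to h$ weakly in $W^{1,2}_{loc}(\mathbb R)$.*

**Proof.** Comparing winding numbers, we see that the complements converge in the Hausdorff metric. So Šverák's theorem and Proposition 2.2 b) apply.

On every interval, $\liminf\int|\phi_n'|\,ds\ge\int|\phi'|\,ds$, by lower semicontinuity of the variation. The total lengths converge. Hence arclength, as a function of $s$, converges uniformly. It follows that the $\theta_n$ are equicontinuous in $s$.

Subtract from $\theta_n$ its mollification at a small fixed scale. Let $g_n$ be the bounded periodic holomorphic function whose imaginary part on $\mathbb R$ is this uniformly small difference, and whose real part has mean zero. Then $g_n$ is small in BMO. Also $\tilde g_n=h_n-g_n$ is bounded in $C^1$ on a period, by boundary estimates for its imaginary part. This proves i).

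Suppose $|a|\,\|\operatorname{Im}g_n\|_\infty\le1$. By the theorems of Zygmund and Helson–Szegő, $e^{au_n}$ has bounded integral and bounded $A_2$ constant. Both $\mathcal M$ and the conjugation operator are bounded on $L^2$ with an $A_2$ weight [10]. Since $\operatorname{Im}g_n'=\partial_s\theta_n+O(1)$, we get ii).

Finally, $\int\kappa^2d\sigma=\int e^{-u_n}(\partial_s\theta_n)^2ds$. If this is bounded, ii) with $a=\pm1$ bounds $h_n'$ in $L^1$. Then $u_n$ is uniformly bounded, so $h'_n$ is bounded in $L^2$, and iii) follows. $\Box$

We return to the optimal domain fixed in Section 3.

**Proposition 4.3.** *The derivative $h'$ belongs to the Hardy class $H^2$.*

**Proof.** *Step 1: the flow.* Let $\Omega^{\tau,T}$ be obtained from $\{y>\tau\}$ by the curve shortening flow $V=\kappa$ at time $T$. We claim that it is defined for all small $\tau,T$, and that its boundary curves converge in $C^1$ to those of $\Omega$ as $(\tau,T)\to0$. The argument is classical; compare Angenent [2].

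Given $\omega>0$, mollify a boundary curve of $\Omega$ at a small scale, obtaining a smooth immersed curve with curvature $\kappa_0$. For small $\tau$, the corresponding level curve is a normal graph $\rho$ over it, with $|\rho|+|\kappa_0\rho|+|\rho'|<\omega$. The flow reads

$$\rho_T=\frac{\rho''}{(1-\kappa_0\rho)^2+\rho'^2}+\beta(\cdot,\rho,\rho'),$$

with $\beta$ smooth. Apply the maximum principle to $\rho$ and $\rho'$. It shows that the bound persists, with $C\omega$ in place of $\omega$, for a time independent of $\tau$. During this time the equation is uniformly parabolic and the solution stays smooth. This proves the claim.

The flow keeps the curves embedded and disjoint, by the maximum principle; see Gage and Hamilton [9]. Comparison with shrinking circles of fixed initial radius gives $E_{-C(\tau+T)}\subset\Omega^{\tau,T}\subset D_{CT}$. By Propositions 2.1 and 3.2,

$$J(\Omega^{\tau,\tau})\ge\iota_k-C\tau\ge J(\Omega^{\tau,0})-C'\tau .$$

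Let $\tau_n\to0$. By the mean value theorem there is $T_n\in(0,\tau_n)$ such that, on $\Omega_n=\Omega^{\tau_n,T_n}$,

$$\int e^{-2u}\theta_s\,\mathcal G\,ds\ge-C.$$

We omit the index $n$ and put $w=me^{-2u}=e^{-u}+e^{-(1+p)u}$. From (4.1) and (4.3),

$$\int w\,\theta_s^2\,ds\le C+C\int w|\theta_s|\,(1+|h|+e^u+Q)\,ds.\tag{4.4}$$

*Step 2: the term $Q$.* Let $g$ be smooth with $\|g\|_{BMO}\le\omega$, where $\omega$ is small. We claim that

$$\int_{\mathbb R}\frac{\Psi(|g(\zeta)-g(s)|)}{(\zeta-s)^2}\,d\zeta\le C\omega\,\mathcal Mg'(s).\tag{4.5}$$

Put $r=\omega/\mathcal Mg'(s)$. For $|\zeta-s|\le r$ we have $|g(\zeta)-g(s)|\le2\omega|\zeta-s|/r$, which contributes $C\omega^2/r$. The mean of $g$ over $|\zeta-s|\le2^lr$ differs from $g(s)$ by at most $C(l+1)\omega$. By the John–Nirenberg inequality, the $l$-th dyadic shell contributes at most $C(2^lr)^{-1}(l+1)^2\omega^2e^{Cl\omega}$. Summing over $l$ proves (4.5).

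Use the decomposition of Proposition 4.2 i), and split the integral defining $Q$ at $|\zeta-s|=1/C_\omega$. On the near part, the increments of $\tilde g_n$ are at most $C_\omega|\zeta-s|\le1$, and those of $\phi$ are at most $2|\zeta-s|\mathcal M\phi'(s)$. On the far part, use ii) and the exponential decay of $K_-$. We get

$$Q\le C\omega\,\mathcal Mh'+C'_\omega(1+\mathcal M\phi')^2e^{C|u|},$$

with $C$ independent of $\omega$. By ii), the last term is bounded in $L^2(w\,ds)$, as is $1+|h|+e^u$. Also by ii),
$$\int w(\mathcal Mh')^2\le C+C\int w\,\theta_s^2,$$
with $C$ independent of $\omega$.

For small $\omega$, (4.4) now bounds $\int w\,\theta_s^2\,ds\ge\int\kappa^2d\sigma$. Proposition 4.2 iii) ends the proof. $\Box$

If $h'\in H^2$, then $\phi$ is a $C^1$ immersion up to $\mathbb T$, so the contact set $\mathcal C$ is defined. Let $\mathcal C_E\subset\mathcal C$ be the set where the curve touches $\partial E$ and has the same inner normal as $E$. Hardy's inequality shows that $Q$ is bounded. Hence the last expression in (4.1) defines $\mathcal G\in L^2(\mathbb T)$, and

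$$\mathcal G+\Delta_hF\,\theta_s\in L^\infty(\mathbb T).\tag{4.6}$$

**Proposition 4.4.** *Let $j$ be smooth and as in Proposition 2.1. Let $\Omega\in\mathcal A_k$ contain the arc $\Gamma$, and suppose $h'\in H^2$ and $J(\Omega)=\iota_k$. If $V\in C(\mathbb T)$ and $V\ge0$ on $\mathcal C$, then*

$$\int_{\mathbb T}e^{-u}V\mathcal G\,ds\ge-C_\Gamma J(\Omega)\max_{\mathcal C_E}V,\tag{4.7}$$

*where the maximum over the empty set is $0$.*

**Proof.** By density, assume that $V>0$ on $\mathcal C$ and that $V$ is the inner normal component of a smooth map $W:\mathbb T\to\mathbb C$. Consider the curves $\phi(s+i\tau)+\epsilon W(s)$, for small $\tau>0$ and $\epsilon\ge0$.

Points with nearby parameters are distinct, by $C^1$ convergence. For $s$ near $\mathcal C$, the point equals $\phi(z)$ with $z=s+i\tau+\epsilon W/\phi'+o(\epsilon)$, and $z$ lies in the open collar, where $\phi$ is injective. So the curves are embedded and disjoint, and they bound a smooth domain $\Omega_{\tau,\epsilon}\Subset D$.

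Take $\tau=\epsilon^2$. Expanding the signed distance to $\partial E$ shows that $\Omega_{\tau,\epsilon}\supset E_{-d}$, with $d=\epsilon\max_{\mathcal C_E}V+o(\epsilon)$. Also $J(\Omega_{\tau,0})=\iota_k+O(\tau)$, since $h'\in H^2$. By Proposition 2.1 and the mean value theorem, the derivative of $J(\Omega_{\tau,\cdot})$ at some point of $(0,\epsilon)$ is at least the right side of (4.7) minus $o(1)$.

It remains to pass to the limit in Proposition 4.1. The curves are bounded in $W^{2,2}$, so Proposition 4.2 iii) applies. Thus $\theta_s$ converges weakly in $L^2$, while $H$, $P\circ\phi$ and the normal velocity converge uniformly. In (4.2), the part $|\zeta-s|<r$ is uniformly $O(r)$ in $L^1$, because $\|H(\cdot+a)-H\|_{L^2}\le C|a|$. The rest converges uniformly. Hence $R$ converges in $L^1$, and (4.7) follows. $\Box$

**End of the proof of Theorem 2.1.** By (4.7), $\mathcal G=0$ a.e. off $\mathcal C$, and $\mathcal G\ge0$ a.e. off $\mathcal C_E$. By (4.6), $|\kappa|\le C$ off $\mathcal C$, and $\kappa\le C$ off $\mathcal C_E$.

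Two $W^{2,2}$ graphs have equal second derivatives a.e. on the set where they coincide. So $\kappa$ is bounded where the boundary meets $\partial E\cup\partial D$, and therefore $\kappa\le C$ a.e. on $\mathbb T$. Where two arcs touch, their orientations are opposite, so their curvatures satisfy $\kappa_1=-\kappa_2\ge-C$ a.e. Thus $\kappa\in L^\infty$, and $\Omega$ is regular.

By Privalov's theorem, $h\in C^{0,\alpha}$ for all $\alpha<1$. Suppose that $h\in C^{n,\alpha}_{loc}(\mathbb T\setminus\mathcal C)$ for all $\alpha<1$. The function $s\mapsto U_s(s+r)$ is a quadratic form in $H(s+r)-H(s)$, whose coefficients are smooth functions of $H(s)$ and $H(s+r)$. So for $\beta<\alpha$ and small $r$, its local $C^{n,\beta}$ norm is $O(|r|^{2\alpha-\beta})$. This is integrable against $K_-$ if $\beta<2\alpha-1$.

After a smooth cutoff in $r$, the other parts of (4.2) are smooth functions of $(s,H(s))$. Hence $\theta_s=(b-R)/\Delta_hF\in C^{n,\beta}_{loc}$ off $\mathcal C$. By the Schauder estimates, $h\in C^{n+1,\beta}_{loc}$ there, for all $\beta<1$. Induction gives $h\in C^\infty$ off $\mathcal C$. $\Box$

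**Corollary 4.1.** *Under (2.1)–(2.3), there is $K$ such that restricting $\mathcal O_k$ to domains with $|\kappa|\le K$ does not change $\iota_k$.*

Indeed, either $E$ is optimal, or we apply the construction of Proposition 2.1 to the level sets of the optimal state. Their curvatures $e^{-u}\theta_s$ are uniformly bounded.

## 5. Free topology

In this section $j=\epsilon+|\xi|^p$, with $p>1$ and $0\le\epsilon\le1$. We denote the cost by $J_\epsilon$, and $\iota_k$ refers to $J_0$. Here

$$F=\epsilon e^u+e^{(1-p)u},\qquad S=pe^{(1-p)u},\qquad b=0,\qquad P>0 .$$

Propositions 2.1 and 4.4 apply, with constants independent of $\epsilon$ and $k$. Theorem 2.1 applies only when $\epsilon>0$.

**Proposition 5.1.** *Let $\Omega$ be regular. With $C$ depending only on $D,E,f,p$, we have*

$$p|\nabla y|^{p-1}\le P+Cy\ \text{ in }\Omega\setminus E',\tag{5.1}$$

$$\int_{\{y=t\}}|\nabla y|^p\,d\sigma\le J_0(\Omega)+Ct,\qquad 0<t<t_0 .\tag{5.2}$$

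*Suppose moreover that $\Omega\in\mathcal A_k$ contains the arc $\Gamma$, has exactly $l$ holes, and satisfies $J_\epsilon(\Omega)=\inf_{\mathcal O_k}J_\epsilon$. Then*

$$\theta_s\le C(1+e^{(p-1)u})\ \text{ a.e. on }\mathbb T,\tag{5.3}$$

$$p\int_\Omega|\nabla\log P|^2+2\pi(p-1)(l-1)+\epsilon\int_{\mathbb T}e^{pu}\theta_s\,ds\le C\,C_\Gamma J_\epsilon(\Omega).\tag{5.4}$$

*If $\overline E\subset\Omega$, the right side of (5.4) may be replaced by $0$.*

**Proof.** The left side of (5.1) is subharmonic in $\Omega\setminus\overline{E'}$ and equals $P$ on $\partial\Omega$. On $\partial E'$ it is at most $Cy$, since $y_E\le y\le y_D$. This gives (5.1). Green's formula gives

$$\int_{\{y=t\}}P|\nabla y|\,d\sigma=\int fP=pJ_0(\Omega),$$

and (5.2) follows.

Since $h\in C^{0,\alpha}$ for some $\alpha>1/2$, formula (4.2) still gives $R(s)=\partial_tU_s(s)$. So both expressions in (4.1) hold a.e. By the convexity of $S$ and (5.1),
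$$U_s\ge P\circ\phi-S\circ H\ge-Ct,$$
hence $R\ge-C$. Off $\mathcal C_E$ we have $\mathcal G\ge0$, so $\Delta_hF\,\theta_s\le C$. As $\Delta_hF\ge(p-1)^2e^{(1-p)u}$, (5.3) holds there.

On $\mathcal C_E$, comparison with $y_E$ gives $e^{-u}=|\nabla y|\ge c$. There $\kappa$ is a.e. the curvature of $\partial E$, so $\theta_s\le C$. This proves (5.3).

Finally, (4.1) reads

$$\mathcal G=\big((p-1)e^{(1-p)u}-\epsilon e^u\big)\theta_s-\partial_t(P\circ\phi).$$

Take $V=e^{pu}$ in (4.7). It is bounded by $C$ on $\mathcal C_E$, and $e^{-u}V=p/P$ on $\mathbb T$. Then (5.4) follows from

$$\int_{\mathbb T}\theta_s\,ds=2\pi(1-l),\qquad \int_{\mathbb T}\partial_t\log(P\circ\phi)\,ds=-\int_\Omega\Delta\log P=\int_\Omega|\nabla\log P|^2.\qquad\Box$$

**Proposition 5.2.** *For every $k$ and $p>1$, the infimum $\iota_k$ is attained by a regular domain in $\mathcal A_k$, which is $C^\infty$ off its contact set.*

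**Proof.** If $\iota_k=J_0(E)$, there is nothing to prove. Otherwise, decreasing $k$, we may assume $\iota_k<\iota_l$ for all $l<k$.

Let $\epsilon_n\to0$, and let $\Omega_n\in\mathcal A_k$ be regular minimizers of $J_{\epsilon_n}$, given by Theorem 2.1. By (2.5), and by testing with fixed competitors,
$$\iota_k\le J_0(\Omega_n)\le J_{\epsilon_n}(\Omega_n)\to\iota_k .$$
On a subsequence, $\Omega_n\to\Omega$, and (5.2) gives $J_0(\{y_\Omega>t\})\le\iota_k+Ct$. So $\Omega\ne E$, and by (2.5) $\Omega$ has exactly $k$ holes. Therefore the collars converge, and the $\Omega_n$ contain a common arc $\Gamma$ for large $n$.

The function $t\mapsto\int e^{pu_n(s+it)}ds$ is convex, and its derivative at $t_1$ is bounded. Hence $\int e^{pu_n}\partial_s\theta_n\,ds\ge-C$ on $t=0$. By (5.4), $\log P_n$ has bounded Dirichlet integral. Its trace is $\log p+(1-p)u_n$.

The mean of $u_n$ on each circle is bounded, since $\frac d{dt}\int u_n\,ds=\pm2\pi$. So $u_n$ is bounded in $W^{1/2,2}$, and $e^{(p-1)u_n}$ is bounded in $L^2$, by Trudinger's inequality.

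Thus, by (5.3), $-\partial_tu_n$ is bounded above on $t=0$ by a function bounded in $L^2$. Also $u_n$ is bounded on $t=t_1$. The Green function of this mixed problem is positive and has a logarithmic singularity. We conclude that $u_n\le u_0$ on $t=0$, for some constant $u_0$.

Choose a smooth convex function $\psi\ge0$ with

$$\psi=0\ \text{ on }(-\infty,u_0],\qquad\psi''(u)=e^u\ \text{ for large }u.\tag{5.5}$$

Then $\tilde j=|\xi|^p+|\xi|\,\psi(-\log|\xi|)$ satisfies (2.2), (2.3), and $\tilde J(\Omega_n)=J_0(\Omega_n)\to\iota_k$. Theorem 2.1 provides a regular $\Omega^*\in\mathcal A_k$, smooth off its contact set, with

$$\iota_k\le J_0(\Omega^*)\le\tilde J(\Omega^*)\le\lim\tilde J(\Omega_n)=\iota_k.\qquad\Box$$

**Proof of Theorem 2.2.** Suppose that $\iota_k<\iota_{k-1}$ for infinitely many $k$. For these $k$, the minimizer $\Omega^k$ of Proposition 5.2 has exactly $k$ holes, by (2.5). By (5.4) with $\epsilon=0$, no fixed arc of $\partial E$ lies in infinitely many $\Omega^k$. So the greatest length $r_k$ of a component of $\partial E\cap\Omega^k$ tends to zero.

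Take boundary values from inside $E$. Green's formula gives
$$\int_{\partial E}P_k|\nabla y_E|\,d\sigma=\int fP_k=p\,\iota_k .$$
By (5.1) and $p\ge2$, it follows that $\int_{\partial E}|\nabla y_k|\,d\sigma\le C$. As $y_k$ vanishes on $\partial E\setminus\Omega^k$, we get $\int_{\partial E}y_k\,d\sigma\le Cr_k\to0$.

Hence the harmonic functions $y_k-y_E$ tend to zero locally uniformly in $E$. Passing to the limit in (5.2), and then letting $t\to0$, we obtain $J_0(E)\le\lim\iota_k$. This contradicts $\lim\iota_k<\iota_0\le J_0(E)$. So $\iota_k$ is eventually constant, and Proposition 5.2 gives the optimal domain.

Finally, let a regular optimal domain contain $\overline E$ and have $l$ holes. By (5.4), $l\le1$, and $P$ is constant if $l=1$. In that case $\mathcal G\ge0$ gives $\theta_s\ge0$ on $\mathbb T$. This is impossible around the hole, where $\int\theta_s\,ds=-2\pi$. Hence $l=0$. $\Box$

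## 6. Examples

**Example 1.** *The class $C^{1,1}$ in Theorem 2.1 cannot be replaced by $C^2$.*

Take a nonconvex $E$ whose convex hull $E^*$ satisfies $E^*\Subset D$. Assume that $\partial E$ has positive curvature at an end of a segment of $\partial E^*$. Then $E^*$ is $C^{1,1}$ but not $C^2$. Let
$$j=1+|\xi|\,\psi(\log|\xi|),$$
with $\psi$ as in (5.5) and $e^{u_0}\ge\max|\nabla y_{E^*}|$. Hypotheses (2.2), (2.3) hold with $p=2$.

The cost of a regular domain is at least the length of its boundary. This length is at least $|\partial E^*|=J(E^*)$, with equality only for $E^*$. So $E^*$ is the unique optimal domain.

**Example 2.** *The optimal boundary may touch itself.*

Let $E\subset\Omega_0\Subset D$ be a horseshoe whose smooth boundary curve touches itself at exactly one point. Assume that $\Omega_0$ and $f$ are symmetric about the common tangent at that point. By symmetry, the boundary values of $|\nabla y_{\Omega_0}|$ extend to a smooth function $\delta>0$. Let $\beta\ge0$ be smooth and vanish exactly on $\partial\Omega_0$. Take both functions constant near infinity.

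Then $j=(|\xi|-\delta(x))^2+\beta(x)|\xi|$ satisfies (2.2), (2.3), and $J(\Omega_0)=0$. A regular domain of zero cost has its boundary in $\partial\Omega_0$, so it equals $\Omega_0$.

**Example 3.** *Without (2.3), there may be no regular optimal domain.*

Let $E$ and $D$ be the discs of radii $1/2$ and $2$ centred at $0$, and let $f$ be radial with $\int f=2\pi$. Put
$$j=|\xi|\big(W(-\log|\xi|)+\beta(x)\big).$$
Here $W\ge0$ is smooth, vanishes exactly at $\pm1/2$, and equals $\cosh$ near $\pm\infty$. The function $\beta\ge0$ is smooth, constant near infinity, and vanishes exactly on the unit circle. Then (2.2) holds with $p=2$. A regular domain of zero cost would be the unit disc, whose cost is $2\pi W(0)>0$.

The infimum is nevertheless zero. The construction is in the spirit of the non-Smirnov domains of Duren, Shapiro and Shields [8]; see also Zhang [22]. Let $g$ be holomorphic in the unit disc, with $g(0)=0$, $|\operatorname{Re}g|<1/2$, and $\operatorname{Re}g=\pm1/2$ on two complementary half-circles. For $r<1$, define $\Phi_n$ by
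$$\Phi_n(0)=0,\qquad \Phi_n'(w)=e^{g(rw^n)}.$$

Becker's criterion [17] states that $(1-|w|^2)|\Phi''/\Phi'|\le1$ implies univalence in the unit disc. By the Schwarz–Pick lemma it applies to $\Phi_n$, rescaled from the disc of radius $r^{-1/n}$. Moreover, $\Phi_n\to\mathrm{id}$ uniformly on the closed unit disc. So the image $\Omega_n$ of the unit disc belongs to $\mathcal O_0$ for large $n$.

Near $\partial\Omega_n$ the state is $-\log|\Phi_n^{-1}|$. Hence

$$J(\Omega_n)\to\int_0^{2\pi}W\big(\operatorname{Re}g(re^{is})\big)\,ds,$$

and the right side tends to $0$ as $r\to1$.
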